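\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hd}{\hat{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\curl}{curl}

\title{Viscous Dissipation of Internal Waves\\ in Right-Angled Tanks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast viscosity dissipates periodically forced, linear, two-dimensional internal waves in a non-rectangular tank with horizontal and vertical no-slip walls. Steps, thin barriers and islands are allowed. Such a tank has no wave attractors. Nevertheless, for almost every frequency and generic forcing, the dissipated power is $\nu^{\kappa/2+o(1)}$ as the viscosity $\nu$ tends to zero, where $0<\kappa\le 2/3$ depends only on the tank. This far exceeds the $\nu^{1/2}$ of ordinary boundary layers. The number $\kappa$ is the least of a list of exponents, one per re-entrant corner, that come from the Kontsevich--Zorich cocycle and whose sum is fixed by the corner angles. One island can make $\kappa$ arbitrarily small. If the curl of the forcing is nonnegative and not zero, then at almost every frequency the power is $\nu^{1/3+o(1)}$ for a single step and $\nu^{1/4+o(1)}$ for a single barrier. The proof compares the viscous problem with the spectral measure of the inviscid operator, smoothed at scale $\sqrt\nu$. For almost every frequency and generic forcing, it also gives the exact convergence exponents of the vanishing viscosity limit and of resolvent approximations built from rational kernels of any order.
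\end{abstract}

\section{Introduction}

A stratified fluid that is shaken periodically in a closed tank settles into a state in which the work of the forcing is lost to viscosity. If the viscosity $\nu$ is small and the inviscid response is smooth, the loss occurs in boundary layers and is typically of order $\nu^{1/2}$. Sloping walls change this picture. They focus the rays onto attractors~\cite{ML}, and Ogilvie's asymptotic analysis~\cite{Og} then predicts a dissipated power that does not tend to zero. The rigorous theory follows the same division. Inviscid waves near attractors are described in~\cite{CS,DWZ,Li}, and Colin de Verdi\`ere and Li~\cite{CL} obtain a smooth response when the rays have a Diophantine rotation number. J\'ez\'equel and Wang~\cite{JW} analyse the stationary problem at small viscosity. In the tanks considered in these works, the rays define a homeomorphism of a circle. A step, a barrier or an island destroys this structure.

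Colbrook, Horning and Xie~\cite{CHX} compute the inviscid response by sampling the resolvent at a distance $\epsilon$ from the spectrum. Their wave packets closely resemble laboratory observations of a viscous fluid. The method needs no knowledge of the rays, although its convergence rates assume a smooth spectral density. This raises three questions.
\begin{itemize}
\item The computation is regularized by $\epsilon$ and the experiment by $\nu$. \textit{Does the smoothed spectral measure predict the viscous dissipation?}
\item A beam of rays splits whenever it meets a re-entrant corner. \textit{What law results from this repeated splitting?}
\item The spectral density need not be smooth. \textit{Do kernels of high order still accelerate the convergence?}
\end{itemize}
We answer these questions, at almost every frequency, for all non-rectangular tanks with horizontal and vertical walls. A tank with $n$ re-entrant corners, of angles $\omega_1,\dots,\omega_n$, has exponents
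\[
0<\kappa_1\le\dots\le\kappa_n\le1,\qquad \sum_i\kappa_i=\sum_i\frac{\pi}{\omega_i}.
\]
Every $H^2$ forcing either dissipates $\nu^{\kappa_i/2+o(1)}$ for some $\kappa_i<1$, or dissipates at most $\nu^{1/2-o(1)}$. We find the codimension of each case, and the generic exponent is $\kappa_1$. In the first case, the dissipation agrees up to a factor $\nu^{o(1)}$ with the spectral measure smoothed at $\epsilon=\sqrt\nu$, and the order of the kernel does not affect the convergence exponent.

Two mechanisms produce the exponents. The first is the slow equidistribution of long rays, which is governed by the \textit{largest} nontrivial Lyapunov exponent of one part of the Kontsevich--Zorich cocycle. The second is present only with islands. It comes from the circulation around them and is governed by the \textit{smallest} positive exponent of the other part. It can bring the dissipation exponent arbitrarily close to the value zero predicted for attractors.

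The first mechanism is the deviation phenomenon of Zorich~\cite{Zo} and Forni~\cite{F02}. Our treatment of it follows Forni's use of Hodge theory and the correction argument of Marmi, Moussa and Yoccoz~\cite{MMY}. Lyapunov exponents govern diffusion in the wind-tree billiard in a similar way~\cite{DHL,DZ}. We rely on theorems of Chaika and Eskin~\cite{CE}, Eskin, Kontsevich and Zorich~\cite{EKZ}, and Filip~\cite{Fi}. The main new steps are a formula for the size of the resolvent in a tank of any connectivity (Lemma~\ref{lem:reflect}) and the passage from the resolvent to the no-slip problem (Lemma~\ref{lem:upgrade}).

Section~\ref{sec:model} describes the model and defines the exponents. Section~\ref{sec:laws} states the general theorems, and Section~\ref{sec:appl} applies them to steps, barriers and islands. All proofs are in Appendix~\ref{app}.

\medskip
\noindent\textbf{Notation:} We write $\partial_j=\partial_{x_j}$, $\nabla^\perp=(\partial_2,-\partial_1)$ and $\curl F=\partial_1F_2-\partial_2F_1$. An unadorned $\|\cdot\|$ is an $L^2$ norm. The resolvent of $L$ is $R_L(z)=(L-z)^{-1}$, and $P_\epsilon(x)=\epsilon/(\pi(x^2+\epsilon^2))$ is the Poisson kernel.

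\section{Internal waves in a right-angled tank}\label{sec:model}

A \textit{right-angled tank} is a bounded connected open set $\Omega\subset\R^2$ whose boundary is a finite union of nondegenerate segments parallel to the axes. Its \textit{islands} are the $h\ge0$ bounded components of $\R^2\setminus\Omega$. Seen from inside, each corner has angle $\pi/2$, $3\pi/2$ or $2\pi$, the last at the tip of a thin wall. Corners of the last two kinds are \textit{re-entrant}, and we denote their angles by $\omega_1,\dots,\omega_n$. Throughout, $\Omega$ is a right-angled tank that is not a rectangle, so $n\ge1$.

\subsection{The inviscid operator and its wave packets}

A stream function vanishes on the outer wall and is constant on each island. Let $\vartheta_j$ be smooth, equal to $1$ near the $j$th island and to $0$ near the rest of $\partial\Omega$. The inviscid and no-slip stream functions form the spaces
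\[
H=H^1_0(\Omega)\oplus\operatorname{span}\{\vartheta_j\},\qquad V=H^2_0(\Omega)\oplus\operatorname{span}\{\vartheta_j\},
\]
with norms $\|u\|_1=\|\nabla u\|$ and $\|u\|_2=\|D^2u\|$. If $t_j(u)$ is the value of $u$ on the $j$th island, we set $\|u\|_0^2=\|u\|^2+\sum_j|t_j(u)|^2$. The completion of $H$ in this norm is $\cH=L^2(\Omega)\oplus\C^h$.

The Poincar\'e operator $L$ is the self-adjoint operator on $H$ with quadratic form $\|\partial_2u\|^2$. For $h=0$ it is the operator considered in~\cite[Section~4]{CHX}. A \textit{forcing} is a field $F\in\cF=H^2(\Omega;\R^2)$. It defines a functional $\ell$ and a vector $v\in H$ by
\[
\ell(\phi)=\int_\Omega F\cdot\nabla^\perp\phi=\int_\Omega\nabla v\cdot\nabla\phi,\qquad\phi\in H.
\]
Let $\mu_v$ be the spectral measure of $L$ with respect to $v$, and fix a frequency $\lambda\in(0,1)$. The smoothed measure is
\[
[P_\epsilon*\mu_v](\lambda^2)=\frac\epsilon\pi\,\|R_L(\lambda^2-i\epsilon)v\|_1^2 .
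\]
An $m$th order rational kernel in the sense of~\cite{CHX} has poles $a_1,\dots,a_m$ in the upper half-plane and residues $\alpha_j$ with $\sum_j\alpha_j=1$. We use no other property of it. It gives the approximation
\begin{equation}\label{eq:packet}
u^{(\epsilon)}=\sum_{j=1}^m\overline{\alpha_j}\,R_L(\lambda^2+\epsilon\overline{a_j})v
\end{equation}
to the limiting response $R_L(\lambda^2-i0)v$. The wave packet is a constant multiple of $\operatorname{Im}u^{(\epsilon)}$.

\subsection{The viscous problem}

We use the linearized Boussinesq equations with unit buoyancy frequency, gravity along the $x_1$-axis, no diffusion of density, and body force $\lambda^{-1}F\sin\lambda t$. The stream function $g$ satisfies
\[
\partial_t^2\Delta g+\partial_2^2g-\nu\,\partial_t\Delta^2g=-(\curl F)\cos\lambda t .
\]
The velocity $\nabla^\perp g$ vanishes on the walls, and the pressure is single valued. For the periodic solution $g=\operatorname{Re}(u_\nu e^{i\lambda t})$, the weak form of these conditions is that $u_\nu\in V$ and
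\begin{equation}\label{eq:visc}
a(u_\nu,\phi)+i\lambda\nu\int_\Omega D^2u_\nu:D^2\phi=\ell(\phi)\qquad\forall\phi\in V,
\end{equation}
where $a(u,\phi)=\int_\Omega(\partial_2u\,\partial_2\phi-\lambda^2\nabla u\cdot\nabla\phi)$. The Lax--Milgram lemma gives a unique solution for each $\nu>0$. The dissipated power, averaged over a period, is
\[
D(\nu)=\frac\nu2\,\|u_\nu\|_2^2 .
\]

\subsection{The exponents of a tank}

Take the four images of $\Omega$ under the coordinate reflections and glue each side to its mirror image. The result is a closed translation surface $S$, on which the rays become straight lines. Their flow preserves area, so there are no attractors. Let $\sigma$ be the reflection of $S$ that reverses $x_1$, and let $\iota$ be the product of the two reflections. The quotient $\Sigma=S/\iota$ is the double of $\Omega$ and has genus $h$.

A corner of angle $3\pi/2$ gives one cone point of $S$ of angle $6\pi$. A tip gives two of angle $4\pi$. Hence $S$ has genus $n+1$, and its real cohomology splits as
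\[
\operatorname{span}\{[dx_1],[dx_2]\}\oplus E^-\oplus E^+,\qquad\dim E^-=2(n-h),\quad\dim E^+=2h.
\]
Here $E^+$ consists of the $\iota$-even classes, and $E^-$ of the $\iota$-odd classes that have zero intersection with $[dx_1]$ and $[dx_2]$.

The \textit{Hodge norm} of a class is the least $L^2$ norm of a closed form representing it. Stretch $S$ by a factor $k$ in one direction and compress it by $k$ in the orthogonal one. For almost every direction, the Hodge norm of each nonzero class is then $k^{\chi+o(1)}$, where $\chi$ is a Lyapunov exponent of the Kontsevich--Zorich cocycle over the $SL_2(\R)$-orbit closure of $S$~\cite{CE}. We write the exponents on $E^-$ as $\pm\chi^-_1,\dots,\pm\chi^-_{n-h}$ and those on $E^+$ as $\pm\chi^+_1,\dots,\pm\chi^+_h$, with $\chi_i^\pm\ge0$.

\begin{definition}[Exponents of a tank]
The exponents $\kappa_1\le\dots\le\kappa_n$ of $\Omega$ are the numbers
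\[
1-\chi^-_1,\ \dots,\ 1-\chi^-_{n-h},\qquad\chi^+_1,\ \dots,\ \chi^+_h,
\]
arranged in increasing order.
\end{definition}

\section{Dissipation laws}\label{sec:laws}

\subsection{The smoothed spectral measure}

Near a corner of angle $\omega$, solutions of elliptic Dirichlet problems typically behave like the distance to the corner raised to the power $\pi/\omega$. The exponents of the tank have the same sum as these local exponents.

\begin{theorem}[Positivity and sum rule]\label{thm:sum}
We have $0<\kappa_i\le1$ for all $i$, and $\sum_i\kappa_i=\sum_i\pi/\omega_i$. In particular, $\kappa_1\le2/3$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:sum}.\end{proof}

\begin{theorem}[Decay of the smoothed measure]\label{thm:measure}
There is a set $\cG\subset(0,1)$ of full measure, depending only on $\Omega$, such that for every $\lambda\in\cG$ and $F\in\cF$ one of the following holds as $\epsilon\to0^+$.
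\begin{itemize}
\item[(i)] $[P_\epsilon*\mu_v](\lambda^2)=\epsilon^{\kappa+o(1)}$, where $\kappa=\kappa(F,\lambda)<1$ is one of the $\kappa_i$.
\item[(ii)] $[P_\epsilon*\mu_v](\lambda^2)\le\epsilon^{1-o(1)}$. In this case we set $\kappa(F,\lambda)=1$.
\end{itemize}
For $0<s<1$, the set $\{F:\kappa(F,\lambda)>s\}$ is a closed subspace of $\cF$ of codimension $\#\{i:\kappa_i\le s\}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:measure}.\end{proof}

Thus $\kappa(F,\lambda)=\kappa_1$ outside a proper closed subspace, which may depend on $\lambda$. This is what we mean by a \textit{generic} forcing.

\subsection{Viscous dissipation}

Our main theorem shows that, in case (i), viscosity with no-slip walls acts like smoothing at scale $\epsilon=\sqrt\nu$.

\begin{theorem}[Dissipation law]\label{thm:visc}
Let $\lambda\in\cG$, $F\in\cF$ and $\kappa=\kappa(F,\lambda)$. If $\kappa<1$, then
\[
D(\nu)=\nu^{\kappa/2+o(1)}=\nu^{o(1)}\,[P_{\sqrt\nu}*\mu_v](\lambda^2)\qquad\text{as }\nu\to0^+.
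\]
If $\kappa=1$, then $D(\nu)\le\nu^{1/2-o(1)}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:visc}.\end{proof}

There can be no matching lower bound when $\kappa=1$. If $\ell=a(\phi,\cdot)$ with $\phi\in C_c^\infty(\Omega)$, no boundary layer forms and $D(\nu)=O(\nu)$.

\subsection{Convergence theory}

\begin{theorem}[Exact convergence exponents]\label{thm:conv}
Let $\lambda\in\cG$, $F\in\cF$ and $\kappa=\kappa(F,\lambda)$. There is a real $u^+\in\cH$ such that $u_\nu\to u^+$ and $u^{(\epsilon)}\to u^+$ in $\cH$, for every rational kernel. If $\kappa<1$, then
\[
\|u_\nu-u^+\|_0=\nu^{\kappa/4+o(1)},\qquad\|u^{(\epsilon)}-u^+\|_0=\epsilon^{\kappa/2+o(1)},
\]
whatever the order of the kernel.
\end{theorem}
\begin{proof}See Appendix~\ref{app:visc}.\end{proof}

The approximations~\eqref{eq:packet} therefore compute the vanishing viscosity limit. Since $u^+$ is real, the wave packets themselves tend to zero at these frequencies. The physical information lies in the rate at which the smoothed measure decays.

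\section{Application to steps, barriers and islands}\label{sec:appl}

In general we have no closed formula for $\kappa_1$. With one re-entrant corner, the sum rule determines it, and we can also identify explicit forcings that attain it.

\begin{theorem}[One step or one barrier]\label{thm:one}
Suppose that $\Omega$ has exactly one re-entrant corner, of angle $\omega$. Let $F\in\cF$ satisfy $\curl F\ge0$ and $\curl F\not\equiv0$. For almost every $\lambda\in(0,1)$,
\[
D(\nu)=\begin{cases}\nu^{1/3+o(1)},&\omega=3\pi/2\quad\text{(a step)},\\ \nu^{1/4+o(1)},&\omega=2\pi\quad\text{(a thin barrier)}.\end{cases}
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:appl}.\end{proof}

This covers the uniform vorticity forcing $F=(-x_2,x_1)$. The exponents do not depend on the size or position of the step or barrier.

For the second application, remove from a rectangle centred at the origin a solid island that is symmetric in both axes. Suppose that in each quadrant the boundary of the island is a staircase with $q$ outward corners. These tanks depend on $2q+2$ lengths. Set
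\[
\gamma_q=\frac{2\cdot4\cdots(2q)}{3\cdot5\cdots(2q+1)}\sim\frac12\sqrt{\frac\pi q}.
\]

\begin{theorem}[A staircase island]\label{thm:island}
For each $q\ge1$ and almost every choice of the lengths, $0<\kappa_1\le\gamma_q$. In such a tank, if $\lambda\in\cG$ and $F\in\cF$ is curl free with nonzero circulation around the island, then $D(\nu)=\nu^{\gamma_q/2+o(1)}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:appl}.\end{proof}

At almost every frequency, the dissipation in a right-angled tank thus vanishes at least as fast as some power of $\nu$, but no single power works for all tanks.

\appendix
\section{Proofs of the dissipation laws and convergence rates}\label{app}

The proofs use a large parameter $k$, which will be $\epsilon^{-1/2}$ or $(\lambda\nu)^{-1/4}$. We write $A\preceq B$ if for every $\delta>0$ we have $A\le C_\delta k^\delta B$ for all large $k$. Constants may depend on $\Omega$, $\lambda$, the kernel and the fixed forcing. They do not depend on the other functions, forms or functionals in an estimate. We work with real spaces, and extend inequalities to complex functions by taking real and imaginary parts.

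\subsection{Forms on the unfolded surface}

Integrals over $S$ carry a factor $1/4$, so that symmetric integrands have the same integral over $S$ and $\Omega$. Let $Z$ be the set of cone points. Points have zero capacity, so $C_c^\infty(S\setminus Z)$ is dense in the Sobolev space $H^1(S)$ and we may integrate by parts. ``Form'' means $L^2$ one-form. We write $d\beta=\rho$ if $\int\beta\wedge d\psi=\int\rho\psi$ for all $\psi\in H^1(S)$.

Let $c=\lambda/\sqrt{1-\lambda^2}$ and
\[
X=\partial_2+c\,\partial_1,\qquad X'=\partial_2-c\,\partial_1,\qquad Y=\partial_1,\qquad dy=dx_1-c\,dx_2 .
\]
The reflection $\sigma$ exchanges $X$ and $X'$, and $\beta=\beta(X)\,dx_2+\beta(Y)\,dy$. Let $S_k$ be $S$ with the flat coordinates $(ky,x_2/k)$. It has the same area form as $S$, the orthonormal frame $(Y/k,kX)$, and $\iota$ as an isometry. The coefficients of $\beta$ on $S_k$ are $\beta(Y)/k$ and $k\beta(X)$. We denote their $L^2$ norm by $|\beta|_k$ and their $H^j(S_k\setminus Z)$ norm by $|\beta|_{k,j}$. We also use $|\cdot|_k$ for the Hodge norm, and $\dist_k$ for the corresponding distances.

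The Hodge decomposition on $S_k$ is $\beta=dw_k+\eta_k+\xi_k$, with $w_k$ of mean zero, $\eta_k$ harmonic and $\xi_k$ coexact. We have
\begin{gather}
|\xi_k|_k=\sup\Big\{\textstyle\int\beta\wedge d\psi:\ |d\psi|_k\le1\Big\},\label{eq:coexact}\\
\big|[\eta_{2k}]-[\eta_k]\big|_k\le5|\xi_k|_k,\qquad|dw_{2k}-dw_k|_k\le5|\beta-dw_k|_k.\label{eq:step}
\end{gather}
Indeed, $|\xi_k|_k$ and $|\beta-dw_k|_k$ are the distances from $\beta$ to the closed and to the exact forms. The norms $|\cdot|_k$ and $|\cdot|_{2k}$ differ by at most a factor $2$, and $\xi_k-\xi_{2k}$ represents $[\eta_{2k}]-[\eta_k]$.

Since $\sigma$ reverses orientation, $E^+=\Lambda\oplus\Lambda'$, where the $\sigma$-odd part $\Lambda$ and the $\sigma$-even part $\Lambda'$ are Lagrangian for the intersection form. Let $\cW$ be the space of $\iota$-invariant forms, and let
\[
\cL=\{\zeta\in\cW:\ d\zeta=0,\ [\zeta]\in\Lambda\}.
\]
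By the Hodge decomposition, the orthogonal complement of $\cL$ in $\cW$ is its image under the Hodge star of $S_k$. Hence $\int\zeta\wedge\zeta'=0$ on $\cL$, and
\begin{equation}\label{eq:lagr}
\dist_k(\gamma,\cL)=\sup\Big\{\textstyle\int\gamma\wedge\zeta:\ \zeta\in\cL,\ |\zeta|_k\le1\Big\},\qquad\gamma\in\cW.
\end{equation}

For $u\in H$, let $\hd u$ be the extension of $du$ that is odd under both reflections. It is closed, and it is exact precisely when $u\in H^1_0(\Omega)$. Since $\dim\Lambda=h$, the map $\hd$ is a bijection from $H$ onto the closed $\sigma$-odd forms in $\cW$.

A $\sigma$-even form $\gamma\in\cW$ defines the functional $\ell_\gamma(\phi)=\int\gamma\wedge\hd\phi$ on $H$. For a forcing $F$ we have $\ell=\ell_\gamma$, where $\gamma$ is the even extension of $F_1dx_1+F_2dx_2$. Replacing $F$ by $\nabla^\perp$ of a Riesz representative shows that every element of $H^*$ has this form. If $\ell_\gamma(\phi)=\int_\Omega\rho\phi$ on $H^1_0(\Omega)$, then $d\gamma$ is the extension of $\rho$ that is odd under both reflections. This is because $\int\gamma\wedge d\psi$ depends only on the part of $\psi$ with that symmetry.

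\subsection{Positivity and the sum rule}\label{app:sum}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Let $n_j$ be the number of corners of angle $j\pi/2$. The flat structure of $\Sigma$ is a quadratic differential with $n_1$ simple poles, $n_3$ simple zeros and $n_4$ double zeros, and $S$ is its orientation cover. Thus $-n_1+n_3+2n_4=4h-4$.

By~\cite[Theorem~2]{EKZ}, which applies to every orbit closure by~\cite{AMY}, the sum of the nonnegative $\iota$-odd exponents exceeds that of the nonnegative $\iota$-even ones by $\frac14\sum1/(d+2)$. The sum runs over the singularities of odd order $d$. Including the exponent $1$ of $\operatorname{span}\{[dx_1],[dx_2]\}$, we obtain
\[
1+\sum_i\chi_i^--\sum_j\chi_j^+=\frac14\Big(n_1+\frac{n_3}3\Big)=1-h+\frac{n_3}3+\frac{n_4}2 .
\]
Since $n=n_3+n_4$, this gives $\sum\kappa_i=2n_3/3+n_4/2$, which is the sum rule. All $\chi_i^\pm$ are less than $1$ by~\cite[Theorem~0.2]{F02}. It remains to show that $E^+$ has no zero exponent.

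We use cylinders, as in Forni's criterion~\cite{F11}, together with Filip's theorem~\cite{Fi}. The latter states that the Zariski closure of the monodromy of a flat subbundle of the Hodge bundle over an orbit closure has a semisimple Lie algebra $\mathfrak g$. It also states that the number of zero exponents is the dimension of the zero weight space of a maximal $\R$-split torus.

The doubles of the chords of $\Omega$ parallel to the $x_1$-axis are closed geodesics that fill $\Sigma$ with finitely many cylinders. Shearing in this direction twists each cylinder at a positive rate. The closure of the shear orbit is a subtorus of the torus of twists (compare~\cite{SW}), so it contains a loop that twists each cylinder a positive integer number of times. The monodromy of this loop on $E^+$ is $I+T_1$, where
\[
\textstyle\int T_1x\wedge x=\pm\sum_jm_j\,x(\Gamma_j)^2,\qquad m_j>0,
\]
and the $\Gamma_j$ are the core curves. The other axis gives $I+T_2$, with the same sign after reversing the loop if necessary.

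The reflection $\sigma$ reverses every core curve, so classes in $\Lambda'$ vanish on them. Hence $T_1$ and $T_2$ annihilate $\Lambda'$ and, being infinitesimally symplectic, take values in $\Lambda'$. It follows that $I+T$, with $T=T_1+T_2$, is in the monodromy group, and that $T^2=0$.

If $T[\hd u]=0$, then $u$ takes equal values at the ends of almost every chord parallel to an axis. A generic line perpendicular to a side of an island reaches the outer wall through finitely many chords and islands. So all $t_j(u)$ vanish and $[\hd u]=0$. Thus $T\in\mathfrak g$ has rank $h$, and all its Jordan blocks have size two. By the Jacobson--Morozov theorem, $\mathfrak g$ contains a diagonalizable element whose eigenvalues on $E^+$ are $\pm1$. The zero weight space is therefore trivial.
\end{proof}

\subsection{Estimates on the stretched surfaces}

Let $\Omega_k$ be the set of points of $\Omega$ within $4k^{-2}$ of $\partial\Omega$, and let $\hat\Omega_k$ be its preimage in $S$.

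\begin{lemma}\label{lem:layer}
For $\psi\in H^1(S)$, both $k\|\psi\|_{L^2(\hat\Omega_k)}$ and the $L^2$ norm of the trace of $\psi$ on the sides are at most $C(\|\psi\|+\|X\psi\|)$.
\end{lemma}
\begin{proof}
We may take $\psi$ smooth. An orbit of $X$ of unit duration projects to a billiard path with boundedly many straight pieces, each transverse to all sides. It therefore spends time $O(k^{-2})$ in $\hat\Omega_k$. Along it, $\sup\psi^2\le C\int(\psi^2+(X\psi)^2)\,dt$. Integrate over the starting point and use invariance of area. Letting $k\to\infty$ gives the trace bound.
\end{proof}

\begin{lemma}\label{lem:geom}
The following hold for almost every $\lambda$.
\begin{itemize}
\item[(a)] Every $\rho\in L^2(S)$ of mean zero equals $d\beta$ for some $\beta$ with $|\beta|_{k,1}\preceq\|\rho\|$. Also $\|\psi\|\preceq|d\psi|_k$ if $\psi$ has mean zero.
\item[(b)] Every cohomology class $x$ has a smooth closed representative $\beta$, vanishing near $Z$, with $|\beta|_{k,2}\preceq|x|_k$.
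\item[(c)] If $\gamma\in\cW$ and $d\gamma\in L^2$, there is $\beta\in\gamma+\cL$ with $|\beta|_{k,1}\preceq\|d\gamma\|+\dist_k(\gamma,\cL)$.
\end{itemize}
\end{lemma}
\begin{proof}
The surface $S$ has $O(R^2)$ saddle connections of length at most $R$~\cite{Ma}. By the Borel--Cantelli lemma, for almost every $c$ and each $\delta>0$ their holonomy vectors $z$ satisfy $|z_1-cz_2|\ge C_\delta^{-1}|z|^{-1-\delta}$. On $S_k$ the connection has length at least a constant times
\[
\max\{k|z|^{-1-\delta},\,|z|/k\}\ge k^{-\delta}.
\]
Let $10\varrho$ be the smaller of $1$ and the length of the shortest saddle connection of $S_k$. Then $\varrho^{-1}\preceq1$, so it suffices to obtain constants that are polynomial in $\varrho^{-1}$.

(a) Balls of radius $\varrho$ have area at least a constant times $\varrho^2$, so $S_k$ has diameter $O(\varrho^{-1})$. A Delaunay triangulation with vertex set $Z$~\cite{MS} has a fixed number of triangles, with sides at least $\varrho$ and circumradii $O(\varrho^{-1})$. Each is thus an affine image of a fixed triangle, with distortion polynomial in $\varrho^{-1}$. For each edge of a spanning tree of the dual graph, choose a smooth vector field with unit flux across the corresponding side, supported near its midpoint. Subtracting a combination of their divergences, we may assume that $\rho$ has mean zero on each triangle. There it is the divergence of a field in $H^1_0$, with the required bound~\cite{Bo}. Rotating the total field gives $\beta$. Taking $\rho=\psi$ gives $\|\psi\|^2=\int\beta\wedge d\psi\preceq\|\psi\|\,|d\psi|_k$.

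(b) Let $\eta$ be the harmonic representative. The balls of radius $4\varrho$ about $Z$ are disjoint standard cones. On each, $\eta=d\psi$ with $\|\psi\|\le C\varrho|\eta|_k$. Subtract the differential of a cutoff of $\psi$, so that the form vanishes within $3\varrho$ of $Z$ and has norm at most $C|\eta|_k$. Then mollify at scale $\varrho$ in the flat charts. This preserves closedness and periods, and costs $C\varrho^{-2}$ for two derivatives.

(c) The forms in (a) and (b) can be averaged over $\iota$. Take $\beta_0\in\cW$ from (a) with $d\beta_0=d\gamma$. The class of $\gamma-\beta_0$ is within $|\beta_0|_k+\dist_k(\gamma,\cL)$ of $\Lambda$. Apply (b) to its component orthogonal to $\Lambda$ and add $\beta_0$.
\end{proof}

Call a family of norms $|\cdot|_k$ on a finite-dimensional space \textit{regular}, with exponents $\chi_i$, if there is a basis $(e_i)$ such that
\[
\Big|\sum t_ie_i\Big|_k\preceq\max_i|t_i|k^{\chi_i}\preceq\Big|\sum t_ie_i\Big|_k .
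\]
The theorem of Chaika and Eskin~\cite[Theorem~1.2 and the note following it]{CE} says that, for almost every direction of stretching, the Hodge norms on $E^\pm$ are regular with exponents $\pm\chi^\pm_i$. This applies to $S_k$ for almost every $c$. Indeed, the shear $(x_1,x_2)\mapsto(y,x_2)$ is a rotation followed by a lower triangular matrix, and the latter stays bounded under conjugation by $\operatorname{diag}(k,1/k)$.

\begin{lemma}\label{lem:regular}
Consider a regular family of norms.
\begin{itemize}
\item[(a)] The induced norms on a subspace and on the quotient by it are regular. Together, their exponents are the $\chi_i$.
\item[(b)] Let $k$ run over powers of $2$, and suppose that $|x_{2k}-x_k|_k\preceq k^s$. Then each coordinate of $x_k$ with $\chi_i>s$ converges. Moreover, $|x_k|_k+k^s=k^{s'+o(1)}$, where $s'$ is the largest $\chi_i>s$ with a nonzero limit, and $s'=s$ if there is none.
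\end{itemize}
\end{lemma}
\begin{proof}
(a) Order the basis by increasing exponent. Adding to each $e_i$ a combination of earlier vectors preserves regularity. By Gaussian elimination, we can arrange in this way that part of the basis spans the subspace.

(b) The increments of the $i$th coordinate are $\preceq k^{s-\chi_i}$. If $\chi_i>s$, the coordinate converges, with error $\preceq k^{s-\chi_i}$. Otherwise the coordinate itself is $\preceq k^{s-\chi_i}$.
\end{proof}

\subsection{Two minimization problems}

For a functional $r$, let $\|r\|_0$, $\|r\|_{-1}$ and $\|r\|_{-2}$ be its norms on $\cH$, $H$ and $V$. Put $\cA u=a(u,\cdot)$, and for $j=1,2$ define
\[
Q_j(u;r)^2=k^{-2j}\|u\|_j^2+k^{2j}\|r-\cA u\|_{-j}^2,\qquad I_j(r)=\inf_uQ_j(u;r).
\]
The infimum is over $H$ for $j=1$ and over $V$ for $j=2$. For any bounded self-adjoint $T$, the spectral theorem gives
\[
\inf_u\big(\epsilon\|u\|^2+\epsilon^{-1}\|z-Tu\|^2\big)=\epsilon\|(T+i\epsilon)^{-1}z\|^2 .
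\]
We apply this to the operators that represent $a$ on $H$ and on $V$:
\begin{equation}\label{eq:I}
I_1(\ell)^2=\pi[P_\epsilon*\mu_v](\lambda^2)\ \text{ if }\epsilon=k^{-2},\qquad I_2(\ell)^2=2\lambda D(\nu)\ \text{ if }\lambda\nu=k^{-4}.
\end{equation}
The solutions $R_L(\lambda^2-i\epsilon)v$ and $u_\nu$ have $Q_j=\sqrt2\,I_j$. Writing $r(\phi)=(r-\cA u)(\phi)+(\cA\phi)(u)$ also gives
\begin{equation}\label{eq:dual}
|r(\phi)|\le I_j(r)\,Q_j(\phi;0).
\end{equation}

Let $B$ be the self-adjoint operator on $\cH$ with form $\|u\|_1^2$ and form domain $H$. The next lemma is the usual Hilbert--Schmidt rigging argument.

\begin{lemma}\label{lem:rig}
For almost every $\lambda$, we have $I_1(r)\preceq\|r\|_0$.
\end{lemma}
\begin{proof}
Let $Be_i=b_ie_i$, with $(e_i)$ orthonormal in $H$, and identify $H^*$ with $H$. Since $H^1_0(\Omega)$ has finite codimension in $H$, Weyl's law gives $b_i\ge i/C$. For $\delta>0$, the measure $\mu^\delta=\sum b_i^{-1-\delta}\mu_{e_i}$ is therefore finite. By Fatou's theorem, for almost every $\lambda$ the quantity $[P_\epsilon*\mu^\delta](\lambda^2)$ is bounded in $\epsilon$ for each rational $\delta>0$.

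If $r=\sum r_ie_i$, then $\|r\|_0^2=\sum b_ir_i^2$. Since $I_1$ is a seminorm, the terms with $b_i\le k^2$ contribute at most
\[
\|r\|_0\Big(\sum_{b_i\le k^2}b_i^{-1}I_1(e_i)^2\Big)^{1/2}\le k^\delta\|r\|_0\big(\pi[P_{k^{-2}}*\mu^\delta](\lambda^2)\big)^{1/2}.
\]
The remaining part $r'$ satisfies $I_1(r')\le k\|r'\|_{-1}\le\|r\|_0$.
\end{proof}

Let $\cG$ be the set of frequencies at which Lemmas~\ref{lem:geom} and~\ref{lem:rig} hold and the Hodge norms on $E^\pm$ are regular. From now on, $\lambda\in\cG$.

To impose the no-slip condition later, we keep track of
\begin{align*}
N(u)&=k^{-2}\|D^2u\|+k^{-1}\|\nabla u\|+\|\nabla u\|_{L^2(\Omega_k)},\\
N(\beta)&=\sum_{\psi\in\{\beta(X),\,\beta(Y)\}}\big(k^{-1}\|\psi\|+k^{-1}\|X\psi\|+k^{-2}\|Y\psi\|\big),
\end{align*}
for $u\in H\cap H^2(\Omega)$ and for forms with coefficients in $H^1(S)$. Note that $N(\beta)\le C|\beta|_{k,1}$.

\begin{lemma}\label{lem:reflect}
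Let $\gamma\in\cW$ be $\sigma$-even and let $\beta\in\gamma+\cL$. Define $u_\beta\in H$ by $2c(1-\lambda^2)\,\hd u_\beta=\sigma^*\beta-\beta$. Then
\begin{equation}\label{eq:reflect}
(\ell_\gamma-\cA u_\beta)(\phi)=\frac1c\int\beta(X)\,\hd\phi(X'),\qquad\phi\in H.
\end{equation}
Moreover, $Q_1(u_\beta;\ell_\gamma)\le C|\beta|_k$, $N(u_\beta)\le CN(\beta)$, and
\begin{equation}\label{eq:dist}
C^{-1}\dist_k(\gamma,\cL)\le I_1(\ell_\gamma)\le C\dist_k(\gamma,\cL).
\end{equation}
\end{lemma}
\begin{proof}
The form $\sigma^*\beta-\beta$ is closed and $\sigma$-odd, so $u_\beta$ exists. Use subscripts $+$ and $-$ for the values on $X$ and $X'$ of $\beta$, $\hd\phi$ and $\hd u_\beta$. Then $\phi_+\circ\sigma=-\phi_-$ and $2c(1-\lambda^2)u_-=\beta_+\circ\sigma-\beta_-$. Using the symmetry $\sigma$, we find
\[
a(u_\beta,\phi)=\frac{1-\lambda^2}2\int(u_+\phi_-+u_-\phi_+)=(1-\lambda^2)\int u_-\phi_+=-\frac1{2c}\int(\beta_+\phi_-+\beta_-\phi_+).
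\]
Both $\beta-\gamma$ and $\hd\phi$ lie in $\cL$, so
\[
\ell_\gamma(\phi)=\int\beta\wedge\hd\phi=\frac1{2c}\int(\beta_+\phi_--\beta_-\phi_+).
\]
Subtracting gives~\eqref{eq:reflect}. The bound for $Q_1$ follows because $\|u_\beta\|_1\le Ck|\beta|_k$ and $\|\beta(X)\|\le|\beta|_k/k$. The bound for $N$ follows from Lemma~\ref{lem:layer}. Minimizing over $\beta$ gives the upper bound in~\eqref{eq:dist}.

For the lower bound, apply the construction to $\zeta\in\cL$ with zero forcing. This gives
\begin{equation}\label{eq:test}
Q_1(u_\zeta;0)\le C|\zeta|_k,\qquad c(1-\lambda^2)\,\ell_\gamma(u_\zeta)=-\int\gamma\wedge\zeta .
\end{equation}
Now use~\eqref{eq:dual} and~\eqref{eq:lagr}.
\end{proof}

We record two consequences. First, Lemma~\ref{lem:geom}(c) and Lemmas~\ref{lem:rig} and~\ref{lem:reflect} show that for each $r\in\cH^*$ there is $u\in H\cap H^2(\Omega)$ with
\begin{equation}\label{eq:rough}
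N(u)+Q_1(u;r)\preceq\|r\|_0 .
\end{equation}
Second, \textit{the exponents of $E^+/\Lambda$ are $-\chi_1^+,\dots,-\chi_h^+$.} To see this, represent an element of the quotient by a closed $\sigma$-even $\gamma$. Then $\ell_\gamma$ vanishes on $H^1_0(\Omega)$, so it is bounded on $\cH$. Lemma~\ref{lem:rig} and~\eqref{eq:dist} give $\dist_k([\gamma],\Lambda)\preceq1$. Hence the exponents of the quotient are nonpositive. The intersection form identifies the quotient isometrically with the dual of $\Lambda$, so the exponents of $\Lambda$ are their negatives. The claim follows from Lemma~\ref{lem:regular}(a).

\subsection{Decay of the smoothed measure}\label{app:measure}

Fix $F\in\cF$. Let $\gamma$ be its form and $f=d\gamma$. Thus $f$ is $\iota$-even and $\sigma$-odd, has mean zero, and is in $H^1$ on each copy of $\Omega$.

\begin{lemma}\label{lem:main}
There is $\kappa\in\{\kappa_1,\dots,\kappa_n,1\}$ with the following properties for all large $k$.
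\begin{itemize}
\item[(a)] Some $\beta\in\gamma+\cL$ satisfies $|\beta|_k+N(\beta)\preceq k^{-\kappa}$.
\item[(b)] If $\kappa<1$, some $\zeta\in\cL$ satisfies $|\zeta|_{k,1}\preceq1$ and $k^{-\kappa}\preceq|\int\gamma\wedge\zeta|$.
\end{itemize}
\end{lemma}
\begin{proof}
It suffices to treat powers of $2$.

\textit{Step 1: the contribution of $E^-$.} Decompose the $\iota$-odd form $\alpha=f\,dx_2$ as $dw_k+\eta_k+\xi_k$. Since $f$ has mean zero, $[\eta_k]\in E^-$. Integrating by parts on each copy of $\Omega$ and using Lemma~\ref{lem:layer} gives
\[
\Big|\int\alpha\wedge d\psi\Big|=\Big|\int f\,Y\psi\Big|\le C(\|\psi\|+\|X\psi\|).
\]
By~\eqref{eq:coexact} and Lemma~\ref{lem:geom}(a), $|\xi_k|_k\preceq1$. By~\eqref{eq:step}, Lemma~\ref{lem:regular}(b) applies to $[\eta_k]$ with $s=0$. Hence
\[
|\eta_k|_k+1=k^{\theta+o(1)},\qquad\theta\in\{0,\chi_1^-,\dots,\chi^-_{n-h}\},
\]
and $|\alpha-dw_k|_k\preceq k^\theta$. By~\eqref{eq:step} and Lemma~\ref{lem:geom}(a), $\|w_{2k}-w_k\|\preceq k^\theta$. Summing these increments, and evaluating $\alpha-dw_k$ on $X$ and $Y$, we obtain
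\begin{equation}\label{eq:w}
\|w_k\|\preceq k^\theta,\qquad\|f-Xw_k\|\preceq k^{\theta-1},\qquad\|Yw_k\|\preceq k^{\theta+1}.
\end{equation}

\textit{Step 2: the contribution of $E^+$.} Let $\eta_k'$ and $\xi_k'$ be the harmonic and coexact parts of $\gamma$. For $\psi$ of mean zero,
\[
\Big|\int\gamma\wedge d\psi\Big|=\Big|\int f\psi\Big|\le\|w_k\|\|X\psi\|+\|f-Xw_k\|\|\psi\|\preceq k^{\theta-1}|d\psi|_k .
\]
So $|\xi_k'|_k\preceq k^{\theta-1}$. By~\eqref{eq:step}, Lemma~\ref{lem:regular}(b) applies to $[\eta_k']$ in $E^+/\Lambda$ with $s=\theta-1$. It gives
\[
\dist_k([\eta_k'],\Lambda)+k^{\theta-1}=k^{-\kappa+o(1)},
\]
where either $\kappa=1-\theta$, or $\kappa=\chi_j^+<1-\theta$ for some $j$. In particular, $\dist_k(\gamma,\cL)\preceq k^{-\kappa}$.

\textit{Step 3: proof of (a).} The function $w_k$ is $\iota$-odd, so $w_k\,dy\in\cW$. By~\eqref{eq:w}, $|w_k\,dy|_k+N(w_k\,dy)\preceq k^{\theta-1}$. Also $d(\gamma+w_k\,dy)=f-Xw_k$. Lemma~\ref{lem:geom}(c) gives $\beta_1\in\gamma+w_k\,dy+\cL$ with $|\beta_1|_{k,1}\preceq k^{-\kappa}$. Take $\beta=\beta_1-w_k\,dy$.

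\textit{Step 4: proof of (b).} Suppose first that $\kappa<1-\theta$. Choose $x\in\Lambda$ with $|x|_k=1$ whose intersection with $[\eta_k']$ is $\dist_k([\eta_k'],\Lambda)$. Let $\zeta\in\cL$ represent $x$ as in Lemma~\ref{lem:geom}(b). The contribution of $\xi_k'$ to $\int\gamma\wedge\zeta$ is $\preceq k^{\theta-1}$, which is negligible.

Now suppose that $\kappa=1-\theta<1$. By Lemma~\ref{lem:geom}(b), the class of $*\eta_k/|\eta_k|_k$ has an $\iota$-odd representative $\beta_2$ with $|\beta_2|_{k,2}\preceq1$. Since $\theta>0$,
\[
-\int f\,\beta_2(Y)=\int\alpha\wedge\beta_2=|\eta_k|_k+\int\xi_k\wedge\beta_2=k^{\theta+o(1)} .
\]
The form $\zeta=d(\beta_2(Y)/k)$ lies in $\cL$ and has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:measure}]
The alternative follows from Lemma~\ref{lem:main} together with~\eqref{eq:lagr}, \eqref{eq:I} and~\eqref{eq:dist}. By Steps 1 and 2, $\kappa(F,\lambda)>s$ is equivalent to two sets of conditions.
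\begin{itemize}
\item[(C1)] The coordinates of $[\eta_k]$ with exponent at least $1-s$ tend to zero.
\item[(C2)] The coordinates of $[\eta_k']$ in $E^+/\Lambda$ with exponent at least $-s$ tend to zero.
\end{itemize}
The limits in (C1) exist on $\cF$, and those in (C2) exist wherever (C1) holds. By the Banach--Steinhaus theorem they are continuous linear functionals. Their number is $\#\{i:\kappa_i\le s\}$, so it remains to prove their independence.

Smooth closed $\sigma$-even forms in $\cW$ that vanish near $Z$ give forcings with $f=0$. These satisfy (C1) and realize all values of the limits in (C2).

For (C1), take $x\in E^-$ and a smooth $\iota$-odd representative $\beta$ that vanishes near $Z$. The function $\beta(X)$ is $\iota$-even and has mean zero. We can therefore write
\[
\beta(X)+\beta(X)\circ\sigma=Xp+X'p'
\]
with $\iota$-odd $p,p'\in C_c^\infty(S\setminus Z)$. Put $\beta'=\beta-\frac12d(p+p'\circ\sigma)$ and $f=\beta'(X)$. Since $\sigma$ exchanges $X$ and $X'$, we have $f+f\circ\sigma=0$. Hence $f=d\gamma$ for a smooth form $\gamma$ that vanishes near $Z$ and is even under both reflections. This form defines a forcing, for which $\alpha=\beta'-\beta'(Y)\,dy$. Thus $|[\eta_k]-x|_k\le C/k$, and the limits in (C1) are the corresponding coordinates of $x$.
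\end{proof}

\subsection{The viscous problem}\label{app:visc}

The next lemma converts an approximate inviscid solution into an approximate viscous one. We first remove the low frequencies of the residual. We then cut off in a layer of width $k^{-2}$, in the manner of Kato's boundary corrector~\cite{Ka}.

\begin{lemma}\label{lem:upgrade}
Fix $\delta\in(0,1)$ and let $k$ be large. Let $r\in H^*$, $u\in H\cap H^2(\Omega)$ and $M=N(u)+Q_1(u;r)$. There are $u'\in H$ and $b\in H^1_0(\Omega)$ such that $u^\sharp=u+u'-b$ lies in $V$ and
\begin{gather*}
\|u'\|_1\preceq k^{1-\delta}M,\qquad\|\cA u'\|_{-1}\le3M/k,\\
k^2\|b\|_0+\|b\|_1\le CM,\qquad Q_2(u^\sharp;r)\le Ck^\delta M .
\end{gather*}
\end{lemma}
\begin{proof}
Let $\Pi$ be the spectral projector of $B$ for $[0,k^{2-2\delta}]$. If $\phi\in V$, then $\nabla\phi\in H^1_0(\Omega)$, so $\phi$ is in the domain of $B$ and $\|B\phi\|_0=\|\Delta\phi\|$. Hence every $r'\in H^*$ satisfies
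\[
\|r'\Pi\|_0\le k^{1-\delta}\|r'\|_{-1},\qquad\|r'(1-\Pi)\|_{-2}\le Ck^{\delta-1}\|r'\|_{-1}.
\]
Start from $r_0=r-\cA u$, for which $\|r_0\|_{-1}\le M/k$. Given $r_i$, apply~\eqref{eq:rough} to $r_i\Pi$ to obtain $u_i$, and put $r_{i+1}=r_i\Pi-\cA u_i$. Uniformly in $i$,
\[
N(u_i)\preceq k^{1-\delta}\|r_i\|_{-1},\qquad\|r_{i+1}\|_{-1}\preceq k^{-\delta}\|r_i\|_{-1}.
\]
For large $k$ the residuals at least halve at each step. So $u'=\sum_{i\ge0}u_i$ converges in $H\cap H^2(\Omega)$, with $N(u')\preceq k^{-\delta}M$ and
\[
r-\cA(u+u')=\sum_{i\ge0}r_i(1-\Pi).
\]
The right side has norm at most $2M/k$ on $H$ and at most $Ck^{\delta-2}M$ on $V$. This proves the two bounds on $u'$.

Let $U=u+u'$, so that $N(U)\le CM$, and let $U_0=U-\sum t_j(U)\vartheta_j\in H^1_0(\Omega)$. Choose a smooth cutoff $\vartheta$ equal to $1$ within $k^{-2}$ of $\partial\Omega$ and supported within $2k^{-2}$ of it, with $|D^j\vartheta|\le Ck^{2j}$. Set $b=\vartheta U_0$. Then $U-b\in V$.

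Cover the support of $\vartheta$ by discs of radius $4k^{-2}$ centred on $\partial\Omega$, with bounded overlap. Each contains a boundary segment of comparable length. Friedrichs' inequality on these discs gives
\begin{equation}\label{eq:fried}
\|\psi\|_{L^2(\operatorname{supp}\vartheta)}\le Ck^{-2}\|\nabla\psi\|_{L^2(\Omega_k)},\qquad\psi\in H^1_0(\Omega).
\end{equation}
Since $\nabla U_0=\nabla U$ on $\Omega_k$, it follows that $k^2\|b\|+\|\nabla b\|+k^{-2}\|D^2b\|\le CM$. Finally, apply~\eqref{eq:fried} to the components of $\nabla\phi$ for $\phi\in V$. This gives $|a(b,\phi)|\le Ck^{-2}M\|\phi\|_2$, and the bound on $Q_2$ follows.
\end{proof}

By Lemmas~\ref{lem:reflect} and~\ref{lem:main} and~\eqref{eq:test}, the function $u=u_\beta$ and, when $\kappa<1$, the function $\phi=u_\zeta$ satisfy
\begin{gather}
N(u)+Q_1(u;\ell)\preceq k^{-\kappa},\label{eq:goodu}\\
N(\phi)+Q_1(\phi;0)+\|\cA\phi\|_0\preceq1,\qquad k^{-\kappa}\preceq|\ell(\phi)|.\label{eq:goodphi}
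\end{gather}
For the bound on $\|\cA\phi\|_0$, split the test function in~\eqref{eq:reflect} into an element of $H^1_0(\Omega)$ and a combination of the $\vartheta_j$. Integrate the first part by parts, and use $\|\zeta(X)\|+\|X'\zeta(X)\|\le C|\zeta|_{k,1}$.

\begin{proof}[Proof of Theorem~\ref{thm:visc}]
Apply Lemma~\ref{lem:upgrade} to~\eqref{eq:goodu}. Since $\delta$ is arbitrary, $I_2(\ell)\preceq k^{-\kappa}$.

Suppose that $\kappa<1$. Apply Lemma~\ref{lem:upgrade} to $\phi$ with $r=0$, obtaining $\phi^\sharp=\phi+\phi'-b$ with $Q_2(\phi^\sharp;0)\preceq k^\delta$. We have $|\ell(b)|=|\int_\Omega fb|\preceq k^{-2}$. To bound $\ell(\phi')$, use~\eqref{eq:dual} with $j=1$ at the smaller scale $k'=k^{1-\delta/2}$:
\[
|\ell(\phi')|\preceq(k')^{-\kappa}\Big(\frac{k^{1-\delta}}{k'}+\frac{k'}k\Big)=2k^{-\kappa-\delta(1-\kappa)/2}.
\]
Both terms are negligible compared with $\ell(\phi)$. By~\eqref{eq:dual} with $j=2$,
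\[
k^{-\kappa}\preceq|\ell(\phi^\sharp)|\preceq k^\delta I_2(\ell).
\]
Hence $I_2(\ell)=k^{-\kappa+o(1)}$. The theorem follows from~\eqref{eq:I} and Theorem~\ref{thm:measure}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Lemma~\ref{lem:rig}, \eqref{eq:rough} and Lemma~\ref{lem:upgrade} give $I_j(r)\preceq\|r\|_0$ for $j=1,2$. By~\eqref{eq:dual},
\begin{equation}\label{eq:apriori}
\|z\|_0\preceq Q_j(z;0)
\end{equation}
for $z\in H$ if $j=1$, and for $z\in V$ if $j=2$.

Let $z_k=R_L(\lambda^2-ik^{-2})v$. For $k\le k'\le2k$, \eqref{eq:apriori} gives $\|z_k-z_{k'}\|_0\preceq k^{-\kappa}$. Since $\kappa>0$ by Theorem~\ref{thm:sum}, $z_k$ converges in $\cH$ to some $u^+$, with error $\preceq k^{-\kappa}$. Using~\eqref{eq:apriori} again,
\begin{equation}\label{eq:near}
\|z-u^+\|_0\preceq Q_1(z;\ell)+k^{-\kappa},\qquad z\in H .
\end{equation}
Taking $z=\overline{z_k}$ shows that $u^+$ is real.

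Let $\epsilon=k^{-2}$. By the spectral theorem, each resolvent term in~\eqref{eq:packet} has $Q_1(\,\cdot\,;\ell)\le CI_1(\ell)$. Since $\sum\alpha_j=1$, the function $z=u^{(\epsilon)}$ satisfies
\begin{equation}\label{eq:two}
\|z-u^+\|_0\preceq k^{-\kappa},\qquad\|z\|_1\preceq k^{1-\kappa}.
\end{equation}

Next let $\lambda\nu=k^{-4}$, and take $u^\sharp=u+u'-b$ from~\eqref{eq:goodu} and Lemma~\ref{lem:upgrade}. Applying~\eqref{eq:near} to $u+u'$ shows that $u^\sharp$ satisfies~\eqref{eq:two}. The difference $e=u_\nu-u^\sharp$ has $Q_2(e;0)\preceq k^{\delta-\kappa}$. Hence $\|e\|_0\preceq k^{\delta-\kappa}$ by~\eqref{eq:apriori}, and $\|e\|_1^2\le C\|e\|_0\|e\|_2\preceq k^{2+2\delta-2\kappa}$. Since $\delta$ is arbitrary, $z=u_\nu$ also satisfies~\eqref{eq:two}.

It remains to prove the lower bounds when $\kappa<1$. Let $z$ satisfy~\eqref{eq:two}, and take $\phi$ from~\eqref{eq:goodphi} at the larger scale $k^{1+\delta}$. As $k'\to\infty$, we have $\cA z_{k'}\to\ell$ in $H^*$ and $z_{k'}\to u^+$ in $\cH$. Thus $\ell(\phi)=(\cA\phi)(u^+)$, and
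\[
k^{-\kappa-\kappa\delta}\preceq|(\cA\phi)(u^+-z)|+|(\cA\phi)(z)|\preceq\|u^+-z\|_0+k^{-\kappa-\delta}.
\]
The last term can be absorbed because $\kappa<1$. Letting $\delta\to0$ gives $\|z-u^+\|_0=k^{-\kappa+o(1)}$.
\end{proof}

\subsection{Steps, barriers and islands}\label{app:appl}

The first proof uses boundary values of analytic functions of the direction, an idea that Forni applied to the cohomological equation~\cite{F97}.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Every island contributes at least two re-entrant corners, so $h=0$. Thus $S$ has genus two and $\Sigma$ is a sphere. By Theorem~\ref{thm:sum}, $\kappa_1=\pi/\omega$, in agreement with~\cite{Ba}. By Theorem~\ref{thm:visc}, it suffices to show that the set of $\lambda\in\cG$ with $\kappa(F,\lambda)=1$ is null.

For $\operatorname{Im}\tau>0$, give $S$ the complex coordinate $x_1+\tau x_2$. The surface $S_k$ corresponds to $\tau=-c+ik^{-2}$. Choose a basis $x,x'$ of $E^-$. Let $\cL'$ be the space of closed forms whose class is in the Lagrangian $\operatorname{span}\{x,[dx_1]\}$. For every $\tau$, its orthogonal complement among all forms is $*\cL'$. Given a real form $\beta$, let $\beta^\perp$ be its component in $*\cL'$, and set
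\[
\varpi_\tau(\beta)=\beta^\perp+i*\beta^\perp,\qquad G_\beta(\tau)=\int\beta\wedge\varpi_\tau(\beta).
\]
Then $\varpi_\tau(\beta)$ is a form of type $(1,0)$ in $\beta+\cL'_\C$. It is the only one, since $\int\zeta\wedge\bar\zeta=0$ on $\cL'_\C$. So $\zeta\mapsto\zeta(\partial_2)-\tau\zeta(\partial_1)$ is a bounded bijection from $\cL'_\C$ to $L^2(S)$. Its inverse is holomorphic in $\tau$, and hence so is $\varpi_\tau(\beta)$. Since $\operatorname{Im}G_\beta$ is the squared norm of $\beta^\perp$, each $G_\beta$ is a Herglotz function.

Let $\beta$ be a closed form of class $x'$, let $\alpha=f\,dx_2$, and put $G(\tau)=\int\alpha\wedge\varpi_\tau(\beta)$. Expanding $\int(\varpi_\tau(\alpha)-\alpha)\wedge(\varpi_\tau(\beta)-\beta)=0$ shows that $\int\beta\wedge\varpi_\tau(\alpha)-G(\tau)$ is constant. Thus $4G$ differs from $G_{\alpha+\beta}-G_{\alpha-\beta}$ by a constant, and $G$ is in the Nevanlinna class.

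The form $\varpi_\tau(\beta)$ is holomorphic, with nonzero class in $E^-_\C$. On $S_k$ its norm is $\sqrt2\dist_k(x',\R x)$. By Fatou's theorem for $G_\beta$, this is bounded in $k$ for almost every $c$. By Lemma~\ref{lem:regular}(a), its exponent is $\pm(1-\kappa_1)$, so it then decays like a power of $k$. If $\kappa(F,\lambda)=1$, then $\theta=0$ in Lemma~\ref{lem:main}, so $|\alpha-dw_k|_k\preceq1$. Consequently $G(-c+ik^{-2})\to0$. If this happened on a set of positive measure, $G$ would vanish identically.

We show that $G(i)\ne0$. The function $W=\varpi_i(\beta)/(dx_1+i\,dx_2)$ is meromorphic, nonconstant and $\iota$-even. Counted with multiplicity, it has at most two poles on $S$, all above the re-entrant corner. It therefore descends to a conformal coordinate on $\Sigma$ that sends this corner to $\infty$. In this coordinate, $\sigma$ is the reflection in a line and $\Omega$ is a half-plane bounded by that line. So $W-W\circ\sigma$ is nonzero and has constant argument on $\Omega$. Since $f\ge0$ and $f\not\equiv0$ there,
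\[
G(i)=-\int fW=-\frac12\int_\Omega f\,(W-W\circ\sigma)\ne0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:island}]
The part of $\Omega$ in the first quadrant is a polygon with $q$ re-entrant corners and $q+4$ corners of angle $\pi/2$. Its double $\Sigma_0$ is a sphere in the stratum $\mathcal Q(1^q,-1^{q+4})$ of quadratic differentials with $q$ simple zeros and $q+4$ simple poles. The half-turn of the tank acts freely on the torus $\Sigma$. The quotient $\Sigma_1$ is the double cover of $\Sigma_0$ branched at the four corners on the axes. Pullback identifies the cohomology of $\Sigma_1$ with $E^+$ and multiplies Hodge norms by a constant.

Delecroix and Zorich~\cite{DZ} prove that the double covers of surfaces in $\mathcal Q(1^q,-1^{q+4})$ branched at four poles form a connected locus, and that the positive Lyapunov exponent of their cohomology is $\gamma_q$. It remains to check that the orbit of $\Sigma_0$ is dense in its stratum for almost all lengths, which we do as in~\cite{AEZ,DZ}.

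Any $2q+2$ consecutive sides of the polygon give local period coordinates on the stratum. On our family they are alternately real and imaginary, and their lengths range over an open set. The family is thus open in a real subspace that spans $\C^{2q+2}$, so it meets each proper complex subspace in a null set. There are countably many proper $GL_2^+(\R)$-orbit closures, each locally a finite union of such subspaces~\cite{EMM}. Hence $\chi_1^+=\gamma_q$ for almost all lengths, and $0<\kappa_1\le\gamma_q$.

If $F$ is curl free with nonzero circulation, its form is closed and has a nonzero class in $\Lambda'$. In Lemma~\ref{lem:main} we then have $\theta=0$, and $[\eta_k']$ is a fixed nonzero element of the line $E^+/\Lambda$. Hence $\kappa(F,\lambda)=\gamma_q$, and Theorem~\ref{thm:visc} completes the proof.
\end{proof}

\end{document}
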